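# How Faithful Can a Decoupled Embedding of Rankings Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lehmer code makes the pre-image problem of label ranking trivial, because its image is a box, but it distorts Kendall's τ distance on $K$ labels by a factor of order $K$. We ask whether another embedding into a box does better. Among bijections onto integer boxes with at most $K$ coordinates none does, up to a constant. If the box may contain points that encode no ranking, the optimal distortion drops to $\Theta(K^{2/3})$. In particular, every deterministic way of ranking tournaments that respects the transitive ones can be moved by $\Omega(K^{2/3})$ swaps by reversing a single comparison, and a linear-time decoder attains this order. We also determine the trade-off between accuracy and stability. For instance, a pre-image rule with risk within a factor $\alpha$ of the optimum must have a jump of order $K^2/\alpha$, and this is tight. The lower bounds rest on the Borsuk–Ulam theorem.

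## 1. Introduction

In label ranking, a learner sees an instance and must order $K$ labels by relevance. Korba et al. (2018) treat this task by embedding rankings in a Euclidean space, regressing the embedded output, and converting the predicted vector back into a ranking. Two of their embeddings have opposite merits. The Kemeny embedding reproduces Kendall's τ distance exactly, but its pre-image problem is NP-hard. The Lehmer code has *decoupled* coordinates, which can be rounded one at a time, but a unit change in one of them may move the ranking by order $K$ swaps.

It is natural to ask whether this defect belongs to the Lehmer code or to decoupling itself. Formally, we look for a map from rankings into a product set, and a decoder from the whole product set back to rankings, that are both Lipschitz with small constants. Counting does not forbid this: the Lehmer box has as many points at each distance from its origin as the symmetric group has from the identity. The obstruction turns out to be topological.

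Our contributions are the following: (1) we prove that the Lehmer code has the optimal order of distortion among bijections onto integer boxes with at most $K$ coordinates, (2) we show that redundancy lowers the optimal distortion to order exactly $K^{2/3}$, with a matching decoder for the Kemeny embedding, and (3) we determine how much accuracy a stable pre-image step must give up, for both discrete and real-valued inputs.

Section 2 fixes notations and reviews earlier work, and section 3 states the problem. Section 4 constructs the decoders and section 5 gives their guarantees with the matching lower bounds. All proofs are in the Supplementary (section 7).

## 2. Preliminaries

### 2.1 Mathematical background and notations

Let $K\ge2$, $[\![K]\!]=\{1,\dots,K\}$ and $M=K(K-1)/2$. A ranking $\sigma\in\mathfrak S_K$ gives rank $\sigma(i)$ to label $i$, and we identify it with the vector $(\sigma(i))_i\in\mathbb R^K$. A *swap* exchanges two labels of consecutive ranks. Kendall's distance $\Delta(\sigma,\sigma')$ is the number of pairs of labels that $\sigma$ and $\sigma'$ order differently. It is also the least number of swaps leading from one to the other. We write $|\cdot|$ and $\|\cdot\|$ for the $l_1$ and $l_2$ norms, $\mathcal P_K$ for the simplex of distributions on $\mathfrak S_K$, and $\mathbb S^k$ for the unit sphere of $\mathbb R^{k+1}$.

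We use two classical results. The first is the inequality of Diaconis and Graham (1977):
$$\Delta(\sigma,\sigma')\le|\sigma-\sigma'|\le2\Delta(\sigma,\sigma').\tag{1}$$
The second is the Borsuk–Ulam theorem: every continuous $F:\mathbb S^k\to\mathbb R^k$ satisfies $F(u)=F(-u)$ for some $u$ (see Matoušek (2003)).

For a map $y$ from a topological space to $\mathfrak S_K$, the *jump* $J(y)$ is the least $m$ such that every point has a neighbourhood whose image has $\Delta$-diameter at most $m$. This is the modulus of discontinuity of Dubins and Schwarz (1981).

### 2.2 Related work

That the Lehmer code does not expand distances is a standard tool in rank modulation (see Barg and Mazumdar (2010)). Wang et al. (2015) showed that it contracts them by a factor of order $K$ in the worst case, which is the closest earlier result. Li et al. (2017) used its decoupled coordinates for rank aggregation, and Korba et al. (2018) for label ranking. These works concern one particular code, and we know of no earlier lower bound valid for all codes. A similar question, comparing the Boolean cube with a Hamming ball, has a positive answer (see Benjamini et al. (2016)).

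On the decoding side, sorting by scores approximates the Kemeny optimum within a constant (see Coppersmith et al. (2006)), but sorting is unstable. Liang et al. (2025) respond by returning sets of rankings. Janfaza and Qaempanah (2026) show that QuickSort with shared random priorities moves by $O(1+\log^*K)$ swaps *in expectation* when one comparison is reversed. Our Theorem 2 settles the deterministic counterpart, where the answer is polynomial. Impossibility results for continuous or proximity-preserving aggregation go back to Chichilnisky (1980) and Baigent (1987), but they give no rates in $K$.

Borsuk–Ulam bounds for discontinuous maps between spheres are due to Dubins and Schwarz (1981), with extensions by Adams et al. (2023). The last step of our Lemma 5 is the classical argument that a map from a sphere to a complex of less than half its dimension identifies two antipodal points (see Chase et al. (2023) for an account and applications to learning). Building a retraction from a Lipschitz contraction is an idea from Banach space theory (see Benyamini and Sternfeld (1983)).

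## 3. Decoupled prediction for label ranking

### 3.1 Learning problem

Given a random pair $(X,\sigma)$, a predictor $s$ has risk $\mathcal E(s)=\mathbb E\,\Delta(s(X),\sigma)$, minimized by some $s^*$. The least squares surrogate approach chooses an embedding $\phi$, estimates $g^*(X)=\mathbb E[\phi(\sigma)\mid X]$, and decodes the estimate.

A *box* is a product $\mathcal C=A_1\times\dots\times A_N$ of finite subsets of $\mathbb R$. It is an *integer box* if each $A_j$ consists of consecutive integers. A *decoupled code* is a box together with maps
$$\phi:\mathfrak S_K\to\mathcal C,\qquad\psi:\mathcal C\to\mathfrak S_K,\qquad\psi\circ\phi=\mathrm{id}.$$
Its pre-image step rounds each coordinate to $A_j$ and applies $\psi$. The code is *bijective* if $\phi$ is onto.

### 3.2 Distortion and stability

For $p\ge1$ let $\ell_p(x,x')=\sum_j|x_j-x'_j|^p$, so that $\ell_2$ is the least squares loss. Set
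$$a_p=\max_{\sigma\ne\sigma'}\frac{\ell_p(\phi(\sigma),\phi(\sigma'))}{\Delta(\sigma,\sigma')},\qquad b_p=\max_{x\ne x'\in\mathcal C}\frac{\Delta(\psi(x),\psi(x'))}{\ell_p(x,x')}.$$
The *distortion* and the *recovery factor* of the code are
$$D_p=a_pb_p,\qquad R=a_1\max_{\sigma,\ x\in\mathcal C\setminus\{\phi(\sigma)\}}\frac{\Delta(\psi(x),\sigma)}{|x-\phi(\sigma)|}.$$
Both are invariant under rescaling, and $1\le R\le D_1$.

Both also bound the risk. The point $\hat x(X)\in\mathcal C$ nearest to $g^*(X)$ minimizes the conditional $\ell_2$ loss over $\mathcal C$, so
$$\mathcal E(\psi\circ\hat x)\le b_2\,\mathbb E\,\ell_2(\hat x(X),\phi(\sigma))\le b_2\,\mathbb E\,\ell_2(\phi(s^*(X)),\phi(\sigma))\le D_2\,\mathcal E(s^*).$$
Likewise, decoding the coordinatewise conditional median has risk at most $R\,\mathcal E(s^*)$. The factor $R$ measures accuracy alone. The distortion also measures stability, since it compares the outputs at two arbitrary predictions.

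Finally, a *rule* is any map $\rho:\mathcal P_K\to\mathfrak S_K$. Every embedding $\phi$ with a decoding function $d$, decoupled or not, defines the rule $Q\mapsto d(\mathbb E_Q\phi)$. A rule is *$\alpha$-approximate*, for $\alpha\ge1$, if
$$\mathbb E_{\sigma\sim Q}\,\Delta(\rho(Q),\sigma)\le\alpha\min_{\pi\in\mathfrak S_K}\mathbb E_{\sigma\sim Q}\,\Delta(\pi,\sigma)\quad\text{for all }Q\in\mathcal P_K.$$
Its jump $J(\rho)$ is the change in the prediction that an arbitrarily small change of distribution can cause.

## 4. Output embeddings and their decoders

### 4.1 Lehmer code

The Lehmer code $\phi_L(\sigma)=c_\sigma$, where $c_\sigma(j)=\#\{i<j:\sigma(i)>\sigma(j)\}$, is a bijection onto $\prod_{j=1}^K\{0,\dots,j-1\}$. To decode $c$, insert the labels $1,\dots,K$ successively into a list, placing $j$ so that $c(j)$ earlier labels follow it.

We use this code to contract $\mathfrak S_K$ to a point. Start from $\beta^0=(0,1,\dots,K-1)$, and obtain $\beta^{\nu+1}$ by subtracting one from the last nonzero entry of $\beta^\nu$, so that $\beta^M=0$. With a coordinatewise minimum, define
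$$H_\nu(\sigma)=\phi_L^{-1}\big(\min(c_\sigma,\beta^\nu)\big),\qquad0\le\nu\le M.$$
Then $H_0$ is the identity and $H_M$ is constant.

### 4.2 The rank embedding

The rank embedding is the inclusion of $\mathfrak S_K$ in the box $[\![K]\!]^K$. For $x\in\mathbb R^K$, let $\operatorname{sort}(x)$ rank the labels by increasing $x_i$, with ties broken by label. Uncrossing two ranks never increases the $l_1$ distance to $x$, so
$$\Phi(x):=\min_\sigma|x-\sigma|=|x-\operatorname{sort}(x)|.$$

Sorting is unstable where many labels are tied, and such points are far from every ranking. We therefore contract the sorted ranking by an amount proportional to $\Phi$. For an integer $\lambda\ge1$, set
$$\psi_\lambda(x)=H_{\nu(x)}(\operatorname{sort}(x)),\qquad\nu(x)=\min(\lfloor\lambda\Phi(x)\rfloor,M).\tag{2}$$
The *rank code* is the rank embedding with this decoder. For example, if $\lambda=1$ and $x=(4,4,4,2,1)$, then $\nu(x)=2$ and:

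| label | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\operatorname{sort}(x)$ | 3 | 4 | 5 | 2 | 1 |
| its Lehmer code | 0 | 0 | 0 | 3 | 4 |
| $\beta^2$ | 0 | 1 | 2 | 3 | 2 |
| $\psi_1(x)$ | 2 | 4 | 5 | 1 | 3 |

Applying (2) to the mean ranks gives a rule $\rho_\lambda(Q)=\psi_\lambda(\mathbb E_Q\sigma)$.

### 4.3 The Kemeny embedding

The embedding $\phi_\tau(\sigma)=(\operatorname{sign}(\sigma(j)-\sigma(i)))_{i<j}$ takes values in the box $\{-1,1\}^M$, whose points are tournaments. For any decoder on this box and any $p$, the distortion $D_p$ equals the largest change of output caused by reversing one comparison.

Give each label of a tournament a score equal to one plus the number of labels that beat it. The score vector lies in $[\![K]\!]^K$, and it equals $\sigma$ on $\phi_\tau(\sigma)$. The *Kemeny code* decodes a tournament by applying $\psi_\lambda$ to its score vector.

## 5. Computational and theoretical analysis

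### 5.1 Theoretical guarantees

Our first result says that the Lehmer code cannot be improved within its class.

**Theorem 1** *Let $p\ge1$.*

*(i) Every bijective code onto an integer box with at most $K$ coordinates has $D_p\ge\frac1{621}(K/41)^p$.*

*(ii) The Lehmer code has $D_p\le2K^p$.*

Redundancy helps, but only down to $K^{2/3}$, whatever the number of coordinates.

**Theorem 2** *(i) Every decoupled code satisfies*
$$D_1\sqrt R\ge\frac K{8000}\qquad\text{and}\qquad D_p\ge\frac{K^{2/3}}{400}\quad\text{for all }p\ge1.$$
*(ii) For every integer $1\le\lambda\le K^{2/3}$, the rank code and the Kemeny code satisfy*
$$R\le6\lambda\qquad\text{and}\qquad D_1\le\frac{20K}{\sqrt\lambda}.$$
*For $\lambda=\lfloor K^{2/3}\rfloor$, the Kemeny code has $D_p\le29K^{2/3}$ for all $p\ge1$.*

Thus a code with bounded recovery factor has distortion $\Omega(K)$. The last result concerns the risk itself, and covers every embedding and every decoding function.

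**Theorem 3** *(i) Every $\alpha$-approximate rule has $J(\rho)\ge10^{-5}K^2/\alpha$.*

*(ii) For every integer $\lambda\ge1$, the rule $\rho_\lambda$ is $(2\lambda+5)$-approximate and $J(\rho_\lambda)\le2+3K^2/\lambda$.*

In particular, every constant-factor approximation of the Kemeny median jumps somewhere by a constant fraction of the diameter of $\mathfrak S_K$.

The three lower bounds have one source. A generic $k$-parameter family of vectors meets at most $k$ rounding thresholds at once, so its image in a box has jumps of size at most $k$. By contrast, a $k$-sphere of rankings whose antipodal points are far apart must have a jump of order $k^2$ (Lemma 5). A decoder must therefore stretch distances by a factor of order $k$. The Lehmer box contains suitable spheres with $k$ of order $K$. In a redundant box we obtain them by interpolation, which costs an error of order $Rk^2$ and so allows $k$ of order $K/\sqrt R$.

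The constants have not been optimized, and the lower bounds are informative only for large $K$. A lower bound on distortion is also not a lower bound on risk: the rank code with $\lambda=1$ is accurate although it is unstable.

### 5.2 Algorithmic complexity

On $[\![K]\!]^K$, counting sort gives $\operatorname{sort}(x)$ and $\Phi(x)$ in $\mathcal O(K)$ operations. The map $H_\nu$ sends some labels to the end of the list and reinserts one label (see the proof of Lemma 7), which also takes $\mathcal O(K)$. Hence the rank code is decoded in $\mathcal O(K)$ and the Kemeny code in $\mathcal O(K^2)$, both linear in the input size. The rule $\rho_\lambda$ takes $\mathcal O(K\log K)$ from the mean ranks.

| Class | Quantity | Optimal order | Attained by |
|---|---|---|---|
| Bijective, integer box, $N\le K$ | $D_p$ | $K^p$ | Lehmer code |
| All decoupled codes | $D_p$ | $K^{2/3}$ | Kemeny code |
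| Codes with $R\le r$, for $6\le r\le K^{2/3}$ | $D_1$ | $K/\sqrt r$ | Rank and Kemeny codes |
| $\alpha$-approximate rules, for $7\le\alpha\le K^2$ | $J$ | $K^2/\alpha$ | $\rho_\lambda$ |

Table 1: Optimal orders, for fixed $p$.

## 6. Conclusion

Polynomial distortion of Kendall's distance is inherent in decoupling. The Lehmer code is optimal among codes of its kind, and redundancy gains exactly a factor of order $K^{1/3}$ in $l_1$. One case remains open: for bijections onto arbitrary boxes, with more than $K$ coordinates or with uneven spacing, our results place the least $D_1$ only between the orders $K^{2/3}$ and $K$.

## 7. Supplementary material

### 7.1 Spheres of rankings

**Lemma 4** *If $y:\mathbb S^k\to\mathfrak S_K$ has $J(y)\le m$, there is a Lipschitz map $u\mapsto Q_u\in\mathcal P_K$ such that $Q_u$ is supported within distance $m$ of $y(u)$.*

*Proof.* By the Lebesgue number lemma, there is $\delta>0$ such that $\|u-u'\|<\delta$ implies $\Delta(y(u),y(u'))\le m$. Take a finite $\delta/2$-net $W$ of the sphere. Let $Q_u$ be the law of $y(w)$, where $w\in W$ has probability proportional to $\max(\delta-\|u-w\|,0)$. These weights are Lipschitz in $u$ and their sum is at least $\delta/2$. ∎

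**Lemma 5** *Let $1\le k\le K$ and $m>0$, and let $y:\mathbb S^k\to\mathfrak S_K$ have $J(y)\le m$. Then some $u$ satisfies*
$$\Delta(y(u),y(-u))\le68\,mK^2/k^2+K.$$
*If $m\ge k$, the right side is at most $69\,mK^2/k^2$.*

*Proof.* With $Q_u$ from Lemma 4, let $f(u)=\mathbb E_{Q_u}\sigma\in[1,K]^K$. This map is continuous, and $|f(u)-y(u)|\le2m$ by (1). Set
$$q=\lceil k^2/(64m)\rceil-1,\qquad w=\lceil K/(q+1)\rceil,$$
so that $0\le q<k^2/(64m)$ and $w\le64mK/k^2+1$.

For $1\le j\le q$ let $t_j=jw+\frac12$ and $I_j=(t_j-\frac14,t_j+\frac14)$. Let $\gamma(t)$ be the length of $(-\infty,t]\cap\bigcup_jI_j$. The function $\gamma$ is continuous, and outside $\bigcup_jI_j$ it takes values in the finite set $V=\{0,\frac12,\dots,\frac q2\}$. Its level sets in $[1,K]$ have diameter at most $w$. Define $z(u)=(\gamma(f_i(u)))_{i\le K}$.

We claim that fewer than $k/2$ coordinates of $z(u)$ lie outside $V$. Fix $u$, write $y_i$ for the rank of $i$ in $y(u)$, and let $n_j=\#\{i:f_i(u)\in I_j\}$. If $f_i(u)\in I_j$, then since $|y_i-t_j|\ge\frac12$,
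$$|f_i(u)-y_i|\ge|y_i-t_j|-\tfrac14\ge\tfrac12|y_i-t_j|.$$
The distances of $n$ distinct integers to a half-integer sum to at least $n^2/4$. Hence $2m\ge\sum_jn_j^2/8$, and Cauchy–Schwarz gives $\sum_jn_j\le\sqrt{16qm}<k/2$. This proves the claim.

Consequently $z(u)-z(-u)$ has at most $k-1$ coordinates outside the finite set $V-V$. As $u$ varies, it stays in a finite union of affine subspaces of dimension at most $k-1$, hence in a finite union of linear subspaces of dimension at most $k$. A generic linear map $\Lambda:\mathbb R^K\to\mathbb R^k$ is injective on each of these.

The Borsuk–Ulam theorem applied to $\Lambda\circ z$ gives $u$ with $\Lambda(z(u)-z(-u))=0$, and so $z(u)=z(-u)$. Then $|f_i(u)-f_i(-u)|\le w$ for every $i$. By (1) and $k\le K$,
$$\Delta(y(u),y(-u))\le Kw+4m\le68\,mK^2/k^2+K.$$
Finally, $m\ge k$ implies $K\le mK^2/k^2$. ∎

**Lemma 6** *For every $k\ge1$ there is $\pi:\mathbb S^k\to\mathfrak S_K$ with $J(\pi)\le k^2$ and $\Delta(\pi(u),\pi(-u))\ge M-k^2$ for all $u$.*

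*Proof.* Choose $v_1,\dots,v_K\in\mathbb R^{k+1}$ such that, for every forest on $[\![K]\!]$ with $k+1$ edges, the differences $v_i-v_j$ along the edges are linearly independent. A generic choice works: the differences along a forest can be prescribed freely, so each of the finitely many determinants is a nonzero polynomial.

Let $\pi(u)=\operatorname{sort}((\langle u,v_i\rangle)_i)$. Fix $u$ and group the labels into classes $B$ with equal values of $\langle u,v_i\rangle$. A spanning forest of these classes has all its differences orthogonal to $u$, so $\sum_B(\#B-1)\le k$. The number of tied pairs is therefore at most $\sum_B(\#B-1)^2\le k^2$. Every other pair keeps its order near $u$ and has the opposite order at $-u$. ∎

### 7.2 Proof of Theorem 1

*Proof of Assertion (i).* After translating, reordering and adding trivial coordinates, the box is $\prod_{j=1}^K\{0,\dots,n_j-1\}$ with $n_1\ge\dots\ge n_K$ and $\prod_jn_j=K!$. Write $a,b,D$ for $a_p,b_p,D_p$. Neighbouring points of the box decode to distinct rankings, so $b\ge1$. We show that
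$$(n_j-1)^p\le621\,D\,(K/j)^2\qquad\text{for all }j.\tag{3}$$
For $j=1$ this follows from $(n_1-1)^p\le aM\le DK^2$.

For $j\ge2$ let $k=\lfloor j/2\rfloor\ge j/3$. Take $v_1,\dots,v_{2k}\in\mathbb R^{k+1}$, any $k+1$ of which are linearly independent. The $(k+1)$-th smallest of the numbers $|\langle u,v_i\rangle|$ is continuous and positive on $\mathbb S^k$. So there is $\eta>0$ such that, for every $u$, at most $k$ indices satisfy $|\langle u,v_i\rangle|\le\eta$.

For $i\le2k$, let $\theta_i$ be an integer-valued step function that rises from $0$ to $n_i-1$ by unit steps at distinct points of $(-\eta,\eta)$. Define a point $x(u)$ of the box by $x_i(u)=\theta_i(\langle u,v_i\rangle)$ for $i\le2k$, and $x_i(u)=0$ otherwise.

Near any $u$, at most $k$ coordinates of $x$ vary, each between two consecutive integers. Thus $y=\psi\circ x$ has $J(y)\le bk$. Moreover, for every $u$, at least $k$ indices $i\le2k$ satisfy $|x_i(u)-x_i(-u)|=n_i-1\ge n_j-1$. Bijectivity gives $x=\phi\circ y$. At the point supplied by Lemma 5 with $m=bk$,
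$$k(n_j-1)^p\le\ell_p(x(u),x(-u))\le a\,\Delta(y(u),y(-u))\le69\,DK^2/k,$$
which proves (3).

Let $T=(621D)^{1/p}\ge1$. By (3), $n_j\le2T(K/j)^2$. Multiplying over $j$ and using $K!\ge(K/e)^K$ twice,
$$(K/e)^K\le K!\le(2T)^K(K^K/K!)^2\le(2Te^2)^K.$$
Hence $T\ge K/(2e^3)\ge K/41$. ∎

*Proof of Assertion (ii).* Up to the constant, this follows from the bounds of Wang et al. (2015). A swap changes one Lehmer coordinate by one, and coordinates differ by at most $K-1$, so $a_p\le K^{p-1}$. Conversely, changing $c(j)$ by one exchanges $j$ with a neighbour at the moment of its insertion. Later labels are inserted at the same positions, so the final lists differ by an exchange of two labels. This costs at most $2K-3$ swaps. Since $\ell_1\le\ell_p$ on integer points, $b_p\le2K-3$. ∎

The constant $K-1$ stated in Wang et al. (2015) is slightly too small. The rankings $(1,3,2)$ and $(3,1,2)$ are at distance $3$, while their codes are $(0,0,1)$ and $(0,1,1)$.

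### 7.3 Proof of Theorem 2

*Proof of Assertion (i).* Let first $p=1$ and write $D=D_1$. Rescale so that $a_1=1$. Then
$$\Delta(\psi(x),\psi(x'))\le D|x-x'|,\qquad\Delta(\psi(x),\sigma)\le R|x-\phi(\sigma)|.$$
Delete from each $A_j$ the points outside $[\min\phi_j,\max\phi_j]$, which preserves both inequalities. Call an interval between consecutive points of $A_j$ a *gap*. Since $\mathfrak S_K$ is connected by swaps, $\phi_j$ crosses each gap in some single swap. So every gap has length at most $1$.

Let $k=\lfloor K/(8\sqrt R)\rfloor$. If $k=0$, then $D\sqrt R\ge\sqrt R>K/8$. Otherwise $k\ge K/(16\sqrt R)$. Take $\pi$ from Lemma 6, apply Lemma 4 to it with $m=k^2$, and let $f(u)=\mathbb E_{Q_u}\phi$. This map is Lipschitz, and $|f(u)-\phi(\pi(u))|\le k^2$.

Choose a threshold in the middle third of each gap, uniformly and independently. The projection of $f(\mathbb S^k)$ on any $k+1$ coordinates is a Lipschitz image of $\mathbb S^k$, so it is Lebesgue null in $\mathbb R^{k+1}$. Hence, almost surely, there is no $u$ for which more than $k$ coordinates of $f(u)$ are at a threshold. Fix such thresholds.

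Define $x(u)\in\mathcal C$ by rounding $f_j(u)$ to the lower end of its gap if it is below the threshold, and to the upper end otherwise. Let $y=\psi\circ x$. Near any $u$, at most $k$ coordinates of $x$ vary, each across one gap. Therefore $J(y)\le Dk$.

Because the thresholds lie in the middle thirds,
$$|x_j(u)-f_j(u)|\le2\operatorname{dist}(f_j(u),A_j)\le2|f_j(u)-\phi_j(\pi(u))|.$$
Thus $|x(u)-\phi(\pi(u))|\le3k^2$, and so $\Delta(y(u),\pi(u))\le3Rk^2$. For every $u$ it follows that
$$\Delta(y(u),y(-u))\ge M-k^2-6Rk^2\ge\frac{K^2}4-\frac{7K^2}{64}=\frac{9K^2}{64}.$$
Lemma 5 with $m=Dk$ now gives $9/64\le69D/k$. Hence $D\ge k/500\ge K/(8000\sqrt R)$. Since $R\le D$, we also get $D^{3/2}\ge K/8000$, that is, $D\ge K^{2/3}/400$.

For $p>1$, move the points of each $A_j$, keeping their order, so that a gap of length $g$ acquires length $g^p$. The new $l_1$ distance is at most the old $\ell_p$, so the new $a_1$ is at most $a_p$. The two quantities agree for points that differ across a single gap, and every $l_1$ distance in the box is realized by a path of such steps. So the new $b_1$ is at most $b_p$, and the case $p=1$ gives $D_p\ge K^{2/3}/400$. ∎

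The upper bounds need one more lemma.

**Lemma 7** *For all $\sigma,\sigma'$, we have $\Delta(H_\nu(\sigma),H_{\nu+1}(\sigma))\le1$ if $\nu<M$, and $\Delta(H_\nu(\sigma),H_\nu(\sigma'))\le3\Delta(\sigma,\sigma')$ if $\nu\le M$.*

*Proof.* Since $H_M$ is constant, assume $\nu<M$. Then $\beta^\nu=(0,1,\dots,j-2,t,0,\dots,0)$ with $1\le t\le j-1$, and $\beta^{\nu+1}$ has the same form with $t-1$ in place of $t$. For a cap of this form, the output lists the labels $1,\dots,j-1$ in the order of $\sigma$, inserts $j$ so that $\min(c_\sigma(j),t)$ of them follow it, and appends $j+1,\dots,K$. Lowering $t$ by one moves $j$ by at most one place, which is the first claim.

For the second claim it suffices to consider one swap in $\sigma$.

- If it involves a label larger than $j$, the output does not change.
- If it exchanges $j$ with a smaller label, then $j$ moves by at most one place.
- If it exchanges two labels smaller than $j$, then $c_\sigma(j)$ is unchanged. The same two labels are exchanged in the output, where only the label $j$ can lie between them. This costs at most three swaps. ∎

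We record two consequences, valid for all $x\in\mathbb R^K$ and all integers $\lambda\ge1$. First, Lemma 7 and (1) give, for every $\sigma$,
$$\Delta(\psi_\lambda(x),\sigma)\le\lambda\Phi(x)+|\operatorname{sort}(x)-\sigma|\le(\lambda+2)|x-\sigma|.\tag{4}$$
In particular $\psi_\lambda(\sigma)=\sigma$.

Second, let $n_t(x)=\#\{i:x_i=t\}$. The distances of $n$ distinct integers to any real number sum to at least $\lfloor n^2/4\rfloor$. Also, $\nu(x)<M$ implies $\lambda\Phi(x)<M$. Hence
$$\nu(x)<M\quad\Longrightarrow\quad\sum_t\lfloor n_t(x)^2/4\rfloor\le\Phi(x)<\frac{K^2}{2\lambda}.\tag{5}$$

*Proof of Assertion (ii).* The rank code has $a_1=2$, so (4) gives $R\le2(\lambda+2)\le6\lambda$.

Let $x,x'\in[\![K]\!]^K$ differ by one in coordinate $i$ only. Since $\Phi$ is 1-Lipschitz, $|\nu(x)-\nu(x')|\le\lambda$. If $\nu(x)=\nu(x')=M$, the outputs coincide. Otherwise we may assume $\nu(x)<M$.

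Let $n$ and $n'$ count the coordinates of $x$ equal to $x_i$ and to $x'_i$ respectively. The rankings $\operatorname{sort}(x)$ and $\operatorname{sort}(x')$ can disagree only on pairs $\{i,l\}$ with $x_l\in\{x_i,x_i'\}$, and there are $n+n'-1$ such pairs. By (5),
$$(n+n')^2\le2(n^2+n'^2)\le8\Phi(x)+4\le4K^2/\lambda+4,$$
so $n+n'-1\le2K/\sqrt\lambda+1$. Lemma 7 and $1\le\lambda\le K/\sqrt\lambda$ then give
$$\Delta(\psi_\lambda(x),\psi_\lambda(x'))\le\lambda+3\big(2K/\sqrt\lambda+1\big)\le10K/\sqrt\lambda.$$
Summing along paths in the box yields $D_1\le20K/\sqrt\lambda$.

The Kemeny code also has $a_1=2$. Reversing a comparison moves both the tournament and its score vector by $2$ in $l_1$, so the score map is 1-Lipschitz and both bounds carry over. The last statement follows from $D_p=D_1$ and $\lfloor K^{2/3}\rfloor\ge K^{2/3}/2$. ∎

### 7.4 Proof of Theorem 3

*Proof of Assertion (i).* The rule sends the point mass at $\sigma$ to $\sigma$, so it is not constant. Since $\mathcal P_K$ is connected, $J(\rho)\ge1$. Let $k=\lfloor K/(8\sqrt\alpha)\rfloor$. If $k=0$, then $J(\rho)\ge1>K^2/(64\alpha)$. Otherwise $K\ge8$ and $k\ge K/(16\sqrt\alpha)$.

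Take $\pi$ from Lemma 6 and apply Lemma 4 to it with $m=k^2$. Let $y(u)=\rho(Q_u)$. As $u\mapsto Q_u$ is continuous, $J(y)\le J(\rho)$. The ranking $\pi(u)$ has expected loss at most $k^2$ under $Q_u$, so
$$\Delta(y(u),\pi(u))\le\mathbb E_{Q_u}\big[\Delta(y(u),\sigma)+\Delta(\sigma,\pi(u))\big]\le2\alpha k^2.$$
Hence $\Delta(y(u),y(-u))\ge M-5\alpha k^2\ge M-5K^2/64$ for all $u$. Since $K\ge8$, we have $M-K\ge20K^2/64$, and Lemma 5 gives
$$\frac{15K^2}{64}\le\frac{68\,J(\rho)K^2}{k^2}.$$
Therefore $J(\rho)\ge k^2/300\ge10^{-5}K^2/\alpha$. ∎

*Proof of Assertion (ii).* Let $x=\mathbb E_Q\sigma$, and let $\sigma^*$ minimize the expected loss under $Q$, with value $c^*$. By (1) and convexity, $|x-\sigma^*|\le2c^*$. By (4) and the triangle inequality, the expected loss of $\psi_\lambda(x)$ is at most $c^*+2(\lambda+2)c^*=(2\lambda+5)c^*$.

Since $Q\mapsto x$ is continuous, it remains to bound the jump of $\psi_\lambda$ on $\mathbb R^K$. On a small neighbourhood of $x$, the function $\nu$ takes values in $\{\nu(x)-1,\nu(x)\}$, and sorting preserves the order of every pair that is not tied at $x$.

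If $\nu(x)=M$, all outputs on this neighbourhood are within one swap of the constant value of $H_M$, so their diameter is at most $2$. If $\nu(x)<M$, then by (5) the number of tied pairs is
$$\sum_t\binom{n_t(x)}2\le2\sum_t\lfloor n_t(x)^2/4\rfloor<K^2/\lambda,$$
and Lemma 7 bounds the diameter by $1+3K^2/\lambda$. ∎
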